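\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\PAP}{\textsc{PAPRIKA}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\hFDP}{\widehat{\mathrm{FDP}}}
\newcommand{\Hn}{\mathcal{H}^0}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Private Online False Discovery Rate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who tests a stream of hypotheses on sensitive data must keep the \emph{false discovery rate} (FDR) low while protecting the individuals in the sample. Zhang, Kamath and Cummings designed the algorithm \PAP\ for this task. Their main theorem bounds its FDR after $t$ tests by $\alpha+\delta t$.

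We give a short proof of this bound from first principles. One pointwise inequality replaces two leave-one-out comparisons, and one exponential moment replaces a convolution of Laplace densities. We also prove privacy by a single translation of the noise. Some of the original claims are false as printed. We prove corrected forms of these, and show by counterexample that each needs correcting.
\end{abstract}

\section{Introduction}

When many hypotheses are tested, some true null hypotheses will be rejected by chance. The false discovery rate \cite{BH95} is the expected fraction of rejections that are mistakes of this kind. In the \emph{online} problem \cite{FS08}, $p$-values arrive one at a time, and each decision is final before the next $p$-value is seen.

If the data describe people, then the decisions may also reveal something about them. Differential privacy \cite{DMNS06} limits this leakage by randomizing the decisions, but the added noise can itself cause false discoveries. The algorithm \PAP\ of Zhang, Kamath and Cummings \cite{ZKC21} addresses both concerns. It combines the online procedure SAFFRON \cite{RZWJ18} with the sparse vector technique \cite{DR14}, and lowers each threshold to absorb the noise. This paper simplifies its analysis. Throughout, statements and numbering from \cite{ZKC21} refer to the arXiv version.

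\paragraph{Related Work.}
Private FDR control began with the offline procedure of Dwork, Su and Zhang \cite{DSZ18}. The only proof we know of the guarantees for \PAP\ is the original one. Following \cite{RZWJ18}, it compares the algorithm with two auxiliary runs for each null $p$-value. One run sets that $p$-value to $0$, as in \cite{JM18,RYWJ17}, and the other sets it to $1$. Among later non-private analyses, the closest is that of Fisher \cite{Fis21}, which allows positive dependence and again makes two comparisons, in the form of correlation inequalities. Kuang, Gang and Xia \cite{KGX26} work with a related positive dependence condition.

We borrow several ideas. The run with a $p$-value set to $1$ is from \cite{RZWJ18}. Subtracting the cost of a test from its rejection indicator is standard in martingale proofs for the modified FDR \cite{FS08,ZRJ21}. Fisher \cite{Fis21} observed that only the total number of rejections has to be monotone, and that a cap on rejections preserves this property. Our privacy proof uses the usual translation argument for sparse vector \cite{DR14,LSL17}, also called randomness alignment \cite{DWZK19}.

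\paragraph{Our Results.}
We reprove the FDR theorem \cite[Theorem~5]{ZKC21} as Theorem~\ref{thm.fdr}. The new step is inequality~\eqref{eq.key}, which treats a rejection and its cost together. It eliminates the run with a $p$-value set to $0$, and with it the noisy super-uniformity inequality of \cite[Lemma~1]{ZKC21}. No correlation inequality takes their place. The noise enters through a one-line tail bound, which also gives a short proof of privacy (Theorem~\ref{thm.priv}). Our proofs invoke no result on FDR control, sparse vector or composition.

In the setting where the FDR theorem is stated, we obtain both of its bounds $\alpha+\delta t$ with the same hypotheses and constants. We depart from the printed claims in three places, because they are false there (Proposition~\ref{prop.limits}).
\begin{enumerate}
\item Parts (a) and (c) of the FDR theorem are printed without a term $\delta t$. The original proof incurs this term, and we include it.
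\item The FDR theorem is set up and proved with one threshold noise variable, whereas the pseudocode resamples it after each rejection. We treat both versions. With resampling, parts (c) and (d) can fail, and we prove them for a class of rules that includes those in the experiments of \cite{ZKC21}.
\item The privacy theorem \cite[Theorem~4]{ZKC21} needs the sensitivity to be small. We prove it on exactly the parameter range where it holds for all $\delta$, and give the corrected $\delta$ elsewhere.
\end{enumerate}
Section~\ref{s.algo} states the algorithm and the theorems and explains the argument. Section~\ref{s.limits} states the counterexamples. Complete proofs are in the appendices.

\section{Preliminaries}

\subsection{Background on Differential Privacy}
Two databases are \emph{neighbors} if one is obtained from the other by changing a single entry.

\begin{definition}[Differential Privacy \cite{DMNS06}]
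A randomized algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr(\mathcal M(D)\in\mathcal S)\le e^\eps\Pr(\mathcal M(D')\in\mathcal S)+\delta$ for all neighbors $D,D'$ and all sets $\mathcal S$ of outputs.
\end{definition}

The Laplace distribution $\Lap(b)$ has density $e^{-|z|/b}/(2b)$. A translation by $v$ changes this density by a factor of at most $e^{|v|/b}$.

A $p$-value has \emph{log-sensitivity} $\eta$ if $p(D')\le e^\eta p(D)$ for all neighbors $D,D'$. This is the property used in the privacy proof of \cite{ZKC21}. The $(\eta,\mu)$-multiplicative sensitivity of \cite{DSZ18} exempts pairs with $p(D),p(D')\le\mu$. As in that paper, one then passes to $\max\{p,\mu\}$, which is still a valid $p$-value and has log-sensitivity $\eta$.

\subsection{Background on Online False Discovery Rate Control}
Let $\Hn$ index the true null hypotheses, and let $R_j\in\{0,1\}$ indicate that hypothesis $j$ is rejected. Write $N_t=\sum_{j\le t}R_j$ and $V_t=\sum_{j\le t,\,j\in\Hn}R_j$. With the usual convention for an empty rejection set, the FDR and the modified FDR are
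\[
\FDR(t)=\E{\frac{V_t}{N_t\vee1}},\qquad \mFDR(t)=\frac{\E{V_t}}{\E{N_t\vee1}}.
\]

Test $t$ has two \emph{levels}, $\alpha_t\in(0,1)$ and $\lambda_t\in(0,1/2)$. The hypothesis is a \emph{candidate} if $C_t=I(p_t<2\lambda_t)$ equals $1$. Both levels are functions of $(R_{1:t-1},C_{1:t-1})$. We call them \emph{monotone} if these functions are non-decreasing in each coordinate, and \emph{count-based} if they depend only on $t$ and $N_{t-1}$. The \emph{cost} of test $j$ and the resulting estimate of the false discovery proportion are
\[
S_j=\alpha_j\frac{I(p_j>2\lambda_j)}{1-2\lambda_j},\qquad \hFDP(t)=\frac{\sum_{j\le t}S_j}{N_t\vee1}.
\]
The null $p$-values are \emph{conditionally super-uniform} if
\begin{equation}\label{eq.su}
\Pr(p_j\le u\mid R_{1:j-1},C_{1:j-1})\le u\qquad\text{for } j\in\Hn,\ u\in[0,1].
\end{equation}
As in \cite{ZKC21}, only $u=\alpha_j$ and $u=2\lambda_j$ are used. That paper also conditions on the past noise, and its assumption implies ours by averaging.

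\section{Private online false discovery rate control}\label{s.algo}

Algorithm~\ref{algo} states \PAP\ with its noise drawn in advance, independently of the database. Hypotheses may be chosen adaptively, so $p_t$ is a function of the database and of $R_{1:t-1}$. The \emph{fixed version} is the one in the setup and proof of the FDR theorem of \cite{ZKC21}. The \emph{resampling version} is the one in its pseudocode.\footnote{Levels computed after the $c$-th rejection do not affect the output. Our proofs are unchanged if one sets $\alpha_t=0$ from then on.}

\begin{algorithm}[ht]
\caption{\PAP\ \cite{ZKC21}}\label{algo}
\begin{algorithmic}
\State \textbf{Input:} $p$-values $p_1,p_2,\dots$, rules for the levels, sensitivity $\eta$, cap $c$, horizon $k$, parameters $\eps,\delta$
\State Let $b=2\eta c/\eps$, \ $\delta_0=\min\{\delta,\,1-((1-\delta)e^{-\eps})^{1/k}\}$, \ $A=2b\log\frac{2}{3\delta_0}$
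\State Draw $Z_\alpha^0,\dots,Z_\alpha^c\sim\Lap(b)$ and $Z_1,Z_2,\ldots\sim\Lap(2b)$, all independent
\For{$t=1,2,\dots$}
\State Compute $\alpha_t$, $\lambda_t$ and $C_t$
\State Let $T_t=Z_\alpha^0$ (fixed version) or $T_t=Z_\alpha^{N_{t-1}}$ (resampling version), and let $Y_t=T_t-Z_t$
\State Output $R_t=1$ if $N_{t-1}<c$, $C_t=1$ and $p_t\le\alpha_te^{Y_t-A}$; otherwise output $R_t=0$
\EndFor
\end{algorithmic}
\end{algorithm}

The shift $A$ is the one for which \cite{ZKC21} states its theorems ($s=4$ in its notation). For any other shift, our proofs apply with both $\delta$ and $\delta_0$ replaced by $\frac23e^{-A/(2b)}$.

The theorems allow general levels. The particular rule proposed in \cite{ZKC21} is
\begin{equation}\label{eq.rule}
\alpha_t=(1-2\lambda_t)\beta_t,\qquad
\beta_t=W_0\gamma_t+(\alpha-W_0)\gamma_{t-\tau_1}+\alpha\sum_{i\ge2}\gamma_{t-\tau_i}.
\end{equation}
Here $0<W_0<\alpha$, the $\tau_i$ are the rejection times before $t$, and $\gamma_1\ge\gamma_2\ge\cdots$ sum to one (we index from $1$, as in \cite{RZWJ18}). This rule always has $\hFDP(t)\le\alpha$, since $\sum_{j\le t}S_j\le\sum_{j\le t}\beta_j\le\alpha(N_t\vee1)$.

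We begin with privacy. The assumptions on the levels below are also used in the original proof.

\begin{theorem}\label{thm.priv}
Suppose that $\alpha_t\le\lambda_t$ and that both levels depend only on $R_{1:t-1}$. On any stream of $k$ $p$-values with log-sensitivity $\eta$, both versions of \PAP\ are $(\eps,\delta^*)$-differentially private, where $\delta^*=k\delta_0e^{-(\log2-\eta)/(2b)}$. In particular, they are $(\eps,\delta)$-differentially private if
\begin{equation}\label{eq.range}
\eta\left(1+\frac{4c\log k}{\eps}\right)\le\log2.
\end{equation}
\end{theorem}

Except with probability $\delta^*$, every noisy cutoff lies so far below $2\lambda_t$ that the candidacy check is redundant on both databases. One translation of the noise then carries a run on one database to a run on its neighbor. The proof is in Appendix~\ref{app.priv}. When \eqref{eq.range} fails, adding $\eta+2b\log k$ to $A$ restores $(\eps,\delta)$-privacy.

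We now state the main theorem.

\begin{theorem}\label{thm.fdr}
Suppose that the null $p$-values are conditionally super-uniform. For both versions of \PAP\ and every $t$:
\begin{itemize}
\item[(a)] $\E{V_t}\le\E{\sum_{j\le t,\,j\in\Hn}S_j}+\delta t$;
\item[(b)] if $\hFDP(t)\le\alpha$ almost surely, then $\mFDR(t)\le\alpha+\delta t$.
\end{itemize}
Suppose further that each null $p$-value is independent of the other $p$-values and the noise, taken together. For the fixed version with monotone levels, and for either version with count-based levels:
\begin{itemize}
\item[(c)] $\FDR(t)\le\E{\hFDP(t)}+\delta t$;
\item[(d)] if $\hFDP(t)\le\alpha$ almost surely, then $\FDR(t)\le\alpha+\delta t$.
\end{itemize}
\end{theorem}

Even without noise, the earlier route to (c) passes through two inequalities for each null $j$,
\[
\E{\frac{I(p_j\le\alpha_j)}{N_t\vee1}}\le\E{\frac{\alpha_j}{N_t\vee1}}\le\E{\frac{S_j}{N_t\vee1}},
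\]
and each needs its own argument. We skip the middle term and study the difference $X_j=I(p_j\le\alpha_j)-S_j$, which has mean at most zero. It is negative only when $p_j>2\lambda_j$, and then the algorithm cannot distinguish $p_j$ from $1$. So we may compute the denominator as if $p_j$ were $1$. Negative terms are unchanged, positive terms can only grow, and the denominator no longer depends on $p_j$. The full proof is in Appendix~\ref{app.fdr}.

That positive terms can only grow is the following deterministic fact, proved by induction in Appendix~\ref{app.mono}.

\begin{lemma}\label{lem.mono}
Consider the fixed version with monotone levels, or either version with count-based levels. For any fixed noise and $p$-values, replacing one $p$-value by $1$ cannot increase $N_t$.
\end{lemma}

\section{Limits of the guarantees}\label{s.limits}

The next proposition accounts for our three departures from \cite{ZKC21}. It is proved in Appendix~\ref{app.limits} and plays no part in the proofs of the theorems.

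\begin{proposition}\label{prop.limits}
Each of the following occurs with monotone levels that obey \eqref{eq.rule}, depend only on past rejections, and satisfy $\alpha_t\le\lambda_t$.
\begin{enumerate}
\item In both versions, parts (a) and (c) of Theorem~\ref{thm.fdr} can fail if $\delta t$ is deleted.
\item In the resampling version, parts (c) and (d) can fail for independent $p$-values.
\item Whenever $\eta,c,k,\eps$ violate \eqref{eq.range}, both versions fail to be $(\eps,\delta)$-differentially private for all sufficiently small $\delta$.
\end{enumerate}
\end{proposition}

The second item favors the fixed version, which enjoys both theorems for every monotone rule allowed in Theorem~\ref{thm.priv}. For ordinary sparse vector, Lyu, Su and Li \cite{LSL17} already showed that privacy does not require resampling. The experiments of \cite{ZKC21} take $\gamma_j=1/k$ with $\lambda_t$ constant or equal to $\alpha_t$. Those levels are count-based, so the second item does not affect them.

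\appendix

\section{Proof of Theorem~\ref{thm.priv}}\label{app.priv}

Both theorems use the following tail bound.

\begin{lemma}\label{lem.tail}
In both versions, $\Pr(Y_t\ge x)\le\frac23e^{-x/(2b)}$ for every $t$ and every real $x$.
\end{lemma}

\begin{proof}
We have $\Pr(Z_t\le z)\le\frac12e^{z/(2b)}$ for all real $z$, and $Z_t$ is independent of $T_t$. Hence
\[
\Pr(Y_t\ge x)\le\tfrac12e^{-x/(2b)}\,\E{e^{T_t/(2b)}}.
\]
In the fixed version $T_t\sim\Lap(b)$, and the expectation equals $\frac12(2+\frac23)=\frac43$.

In the resampling version, condition on the database, $Z_{1:t-1}$ and $R_{1:t-1}$. This fixes the earlier $p$-values and levels, and each earlier decision constrains only the draw $Z_\alpha^i$ that it used. The current draw has produced no rejection, so it is constrained only from above, if at all. Such conditioning cannot increase the mean of an increasing function, so the expectation is at most $\frac43$.
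\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.priv}]
Fix neighbors $D,D'$ and put $x=A+\log2-\eta$. Let $G$ be the set of noise vectors for which the run on $D$ has $Y_t<x$ for all $t\le k$. By Lemma~\ref{lem.tail}, $\Pr(G^{\mathsf c})\le\frac{2k}3e^{-x/(2b)}=\delta^*$.

Fix an output $r\in\{0,1\}^k$ with at most $c$ ones. Translate the noise by subtracting $\eta$ from $Z_\alpha^0,\dots,Z_\alpha^{c-1}$ and $2\eta$ from each $Z_t$ with $r_t=1$. This changes the density by a factor of at most $\exp(c\eta/b+2c\eta/(2b))=e^\eps$.

We claim that if a noise vector in $G$ produces $r$ on $D$, then its translate produces $r$ on $D'$. Suppose the outputs agree before time $t$, so that the runs share the hypothesis, the levels and $N_{t-1}$. If $N_{t-1}=c$, both output $0$. Otherwise, the cutoff $\theta=\alpha_te^{Y_t-A}$ of the run on $D$ satisfies $e^\eta\theta<2\alpha_t\le2\lambda_t$.
\begin{itemize}
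\item If $r_t=1$, the new cutoff is $e^\eta\theta$. Since $p_t(D')\le e^\eta p_t(D)\le e^\eta\theta<2\lambda_t$, the run on $D'$ rejects.
\item If $r_t=0$, the new cutoff is $e^{-\eta}\theta$. As $\theta<2\lambda_t$, we must have $p_t(D)>\theta$. So $p_t(D')>e^{-\eta}\theta$, and the run on $D'$ does not reject.
\end{itemize}
This proves the claim. Writing $R(D)$ for the output on $D$, we get $\Pr(R(D)=r,\,G)\le e^\eps\Pr(R(D')=r)$. Sum over $r\in\mathcal S$ and add $\Pr(G^{\mathsf c})$. Finally, \eqref{eq.range} is equivalent to $\delta^*\le\delta_0$, and $\delta_0\le\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm.fdr}}\label{app.fdr}

\begin{proof}
Fix a null index $j\le t$, and put $X_j=I(p_j\le\alpha_j)-S_j$ and $B_j=I(Y_j\ge A)$. A rejection requires $p_j\le\alpha_j$ or $Y_j\ge A$, so
\begin{equation}\label{eq.basic}
R_j-S_j\le X_j+B_j.
\end{equation}
Lemma~\ref{lem.tail} gives $\E{B_j}\le\delta_0\le\delta$. By \eqref{eq.su}, the conditional mean of $X_j$ given the past is at most $\alpha_j-\alpha_j=0$. Taking expectations in \eqref{eq.basic} and summing over null $j\le t$ proves (a). If $\hFDP(t)\le\alpha$, then (a) gives $\E{V_t}\le\alpha\E{N_t\vee1}+\delta t$. Dividing by $\E{N_t\vee1}\ge1$ proves (b).

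For (c), let $\tilde N_t$ be the number of rejections when $p_j$ is replaced by $1$, with the other $p$-values and the noise unchanged. Then, pointwise,
\begin{equation}\label{eq.key}
\frac{X_j}{N_t\vee1}\le\frac{X_j}{\tilde N_t\vee1}.
\end{equation}
Indeed, if $p_j>2\lambda_j$, both runs have $R_j=C_j=0$, so they agree throughout and $\tilde N_t=N_t$. Otherwise $X_j\ge0$, and $\tilde N_t\le N_t$ by Lemma~\ref{lem.mono}.

Condition on the noise and all $p$-values other than $p_j$. This fixes $\alpha_j$, $\lambda_j$ and $\tilde N_t$, while $p_j$ remains super-uniform by independence. So the right side of \eqref{eq.key} has mean at most zero. Dividing \eqref{eq.basic} by $N_t\vee1$ now gives
\[
\E{\frac{R_j-S_j}{N_t\vee1}}\le\E{B_j}\le\delta.
\]
Summing over null $j\le t$ proves (c), since the costs of non-null tests are nonnegative. Part (d) follows from (c).
\end{proof}

\section{Proof of Lemma~\ref{lem.mono}}\label{app.mono}

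\begin{proof}
Mark the modified run with tildes. As $\tilde N_t\le c$, we may assume $N_t<c$, so the cap never stops the original run. We use induction on $i\le t$.

For the fixed version with monotone levels, suppose $\tilde R\le R$ and $\tilde C\le C$ at all times before $i$. At time $i$ the modified run has the same noise, levels that are no larger, and a $p$-value that is no smaller. Hence $\tilde C_i\le C_i$ and $\tilde R_i\le R_i$.

For count-based levels, suppose $\tilde N_{i-1}\le N_{i-1}$. If the inequality is strict, then $\tilde N_i\le N_i$. If it is an equality, the runs use the same levels and noise at time $i$, so $\tilde R_i\le R_i$ and again $\tilde N_i\le N_i$.
\end{proof}

\section{Proof of Proposition~\ref{prop.limits}}\label{app.limits}

\begin{proof}[Proof of item 1]
Take $t=1$, a uniform null $p_1$, $\lambda_1=1/4$ and $b=1$. Then $\E{S_1}=\mathbb{E}[\hFDP(1)]=\alpha_1$. A rejection occurs whenever $p_1<1/2$, $Z_\alpha^0\ge0$ and $Z_1\le\log\alpha_1-A$. If $W_0$, and hence $\alpha_1$, is small enough, it follows that
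\[
\E{V_1}=\FDR(1)\ge\tfrac18e^{-A/2}\sqrt{\alpha_1}>\alpha_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of item 2]
We build a stream in which an early false rejection makes a later run of true rejections less likely.

\emph{Parameters.} Let $u_m=\Pr(Z_\alpha^0<\min_{i\le m}Z_i)$, which does not depend on $b$. We have $u_m=\E{U^m}$ for $U=\Pr(Z_1>Z_\alpha^0\mid Z_\alpha^0)$, and $\Pr(U>0.9)>0$. So $u_m$ is at least a positive constant times $0.9^m$, and we can fix $m\ge1$ with $u_{m+1}>\frac34u_m$. For $\alpha<1/5$ and a positive integer $M$, take $\delta<2/3$ and
\[
W_0=\alpha-\alpha^2,\qquad\gamma_j=(1-\alpha^2)\alpha^{2(j-1)},\qquad c=k=m+2+2M.
\]
Put $J=\{3,\dots,m+2\}$ and $a=W_0\gamma_{m+2}/2$. For $t\notin J$ let $\lambda_t=\alpha$. For $t\in J$ let $\lambda_t=(1-a/\beta_t)/2\in[\frac14,\frac12)$, so that \eqref{eq.rule} gives $\alpha_t=a$. Since $\beta_t$ is monotone and at most $\alpha$, the levels are monotone and $\alpha_t\le\lambda_t$. Write $q=\alpha_1=\alpha+O(\alpha^2)$. For $t>m+2$, rule \eqref{eq.rule} gives
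\begin{equation}\label{eq.gap}
\begin{aligned}
\alpha_t&\le2\alpha\gamma_{t-2} &&\text{if }R_3=\dots=R_{t-1}=0,\\
\alpha_t&\ge(1-2\alpha)\alpha^2\gamma_{t-3}>3\alpha\gamma_{t-2} &&\text{otherwise.}
\end{aligned}
\end{equation}

\emph{The stream.} Null $p$-values are independent and uniform, and non-null $p$-values are constants. Hypothesis $1$ is null. Hypothesis $2$ is non-null, with $p_2$ equal to $e^{-A}$ times the value that $\alpha_2$ takes when $R_1=1$. The hypotheses in $J$ are non-null, with $p_t=e^{-A}a$. Then come $M$ pairs, each consisting of a non-null with $p_t=3\alpha\gamma_{t-2}$ followed by a null.

Let $\eta\to0$ with the other parameters fixed, so that $b,A\to0$. The tests in $J$, and test $2$ when $R_1=1$, reject exactly when $Z_t\le T_t$, a condition unaffected by the scale $b$. With probability tending to one, test $2$ does not reject when $R_1=0$, and every remaining test has $R_t=I(p_t\le\alpha_t)$. This holds because the levels take finitely many values, and ties are excluded by uniformity and \eqref{eq.gap}. We compute in the limit, which does not depend on $\delta$.

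\emph{The case $R_1=1$} has probability $q$. Given this, none of the tests $2,\dots,m+2$ rejects with probability $u_{m+1}$. Only test $2$ among them rejects with probability $u_m/2$, because the noise is then resampled. In either event, \eqref{eq.gap} shows that the chance of any later rejection is at most $\sum_{t>m+2}2\alpha\gamma_{t-2}\le2\alpha$. Without a later rejection, the false discovery proportion is $1$ or $1/2$, respectively.

\emph{The case $R_1=0$} has probability $1-q$. Given this, some test in $J$ rejects with probability $1-u_m$. By \eqref{eq.gap}, all $M$ later non-nulls are then rejected. Each is followed by a null tested at level at least $(1-2\alpha)\alpha\gamma_1\ge q$. The number $L$ of these nulls with $p_t\le q$ is binomial with parameters $M$ and $q$, independently of the first $m+2$ tests. The false discovery proportion is at least $L/(L+M+m)$, whose mean tends to $q/(1+q)$ as $M\to\infty$.

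Adding the two cases,
\begin{align*}
\liminf_{M\to\infty}\,\lim_{\eta\to0}\FDR(k)
&\ge q(1-2\alpha)\left(u_{m+1}+\frac{u_m}4\right)+(1-q)(1-u_m)\frac q{1+q}\\
&=\alpha\left(1+u_{m+1}-\tfrac34u_m\right)+O(\alpha^2).
\end{align*}
This exceeds $\alpha$ for small $\alpha$. Choosing $\alpha$, $M$, $\delta$ and $\eta$ in that order gives $\FDR(k)>\alpha+\delta k$. Since $\hFDP(t)\le\alpha$ for all $t$, both (c) and (d) fail.
\end{proof}

\begin{proof}[Proof of item 3]
Take $\lambda_t=\alpha_t=\beta_t/(1+2\beta_t)$, and let $a_t$ be this level when there has been no rejection. Let $p_t$ depend only on the first entry of the database and take the two values $p_t(D)=2a_te^{-\eta}$ and $p_t(D')=2a_t$. On $D'$ there are no candidates, and hence no rejections.

On $D$, some rejection occurs exactly when $Z_\alpha^0-Z_t\ge x$ for some $t\le k$, where $x=A+\log2-\eta$. Given $Z_\alpha^0$, this event has probability at most $\frac k2e^{(Z_\alpha^0-x)/(2b)}$, and the probability is asymptotic to this bound as $x\to\infty$. By dominated convergence, the event has probability $(1+o(1))\frac{2k}3e^{-x/(2b)}=(1+o(1))\delta^*$ as $\delta\to0$. For small $\delta$ we have $\delta_0=\delta$, so $\delta^*/\delta$ is a constant, and this constant exceeds $1$ when \eqref{eq.range} fails. The event then has probability greater than $\delta$ on $D$ and zero on $D'$.
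\end{proof}

\end{document}
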